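# A Sharp Computational Threshold for Ferromagnets of Bounded Arity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liu and Yin proved that the bipartite hardcore model with degree at most $\Delta$ on the left is in the uniqueness regime, whatever the left fugacity, once the right fugacity is at most $\alpha_\star=\mathrm e^{\Delta/(\Delta-1)}/(\Delta-1)$. We show that $\alpha_\star$ is the computational threshold of a much larger class. Consider any product of positive log-supermodular factors, each on at most $\Delta$ Boolean variables, in which all conditional odds of occupation are at most $\alpha$. Degrees and interaction strengths are unrestricted. The partition function has an FPRAS if $\alpha\le\alpha_\star$, and is #BIS-hard to approximate if $\alpha>\alpha_\star$. For fixed $\alpha<\alpha_\star$, the Glauber dynamics started from the empty set mixes in $O(n\log n)$ steps.

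The algorithm extends to the whole two-fugacity uniqueness region of Chen, Liu and Yin, for monotone submodular energies whose nonzero increments are suitably bounded below. In particular, left vertices may be replaced by arbitrary matroids on at most $\Delta$ elements without moving the threshold $\lambda_c(\Delta)$. If only the product of the factors is assumed log-supermodular, the threshold drops to order $\Delta^{-2}$.

## 1 Introduction

A Boolean spin system is ferromagnetic when its local factors are log-supermodular. Approximate counting for such systems is poorly understood. It includes counting independent sets in bipartite graphs (#BIS), which is conjectured to have no fully polynomial randomized approximation scheme (FPRAS) [DGGJ04]. For factors on many variables, it is not known even to reduce to #BIS [BDG+13, LY26].

The bipartite hardcore model is the basic example. Let $G=((L,R),E)$ have degree at most $\Delta=d+1$ on $L$, fugacity $\lambda$ on $L$, and fugacity $\alpha$ on $R$. Write $\Gamma_v$ for the neighborhood of $v$. Summing out $L$ leaves the distribution
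$$
\mu(S)\ \propto\ \alpha^{|S|}\prod_{v\in L}(1+\lambda)^{-\mathbf 1[S\cap\Gamma_v\ne\varnothing]},\qquad S\subseteq R. \tag{1}
$$
Each left vertex has become a ferromagnetic factor, which we call an *OR factor*. The one-sided degree bound has become a bound on arity.

Extending work of Liu and Lu [LL15], Chen, Liu and Yin [CLY23] found a uniqueness region in the $(\lambda,\alpha)$-plane that is independent of the degrees on $R$. On the diagonal it reaches the usual threshold $\lambda_c(\Delta)=d^d/(d-1)^{d+1}$. It also contains, for every $\lambda$, all $\alpha$ up to
$$
\alpha_\star(\Delta):=\frac{\mathrm e^{1+1/d}}{d}.
$$
This last condition mentions only the arity and the external field, so it makes sense for any ferromagnet. We ask whether $\alpha_\star$ is special to independent sets, or whether it is the threshold for all ferromagnets of arity $\Delta$. We prove that it is the threshold for all of them.

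**Spectral independence for arbitrary ferromagnetic factors.** The analysis in [LL15, CLY23] runs on the self-avoiding walk tree of $G$. This is possible because an OR factor is a hidden spin with pairwise interactions. General factors come with no such description. We replace the tree by an induction in which the FKG inequality shows that the OR factor is the worst case. This gives spectral independence throughout the interior of the same region.

**Rapid mixing up to and at the threshold.** Since interactions may be arbitrarily strong, marginals may be arbitrarily small and may change by unbounded factors under pinning. We prove entropy decay without assumptions of either kind by restricting to decreasing densities. This is enough for the Glauber dynamics started from the empty set.

**Hardness above the threshold.** For every $\alpha>\alpha_\star$ the problem is #BIS-hard, already for OR factors with weights given in the input. No gap remains between the two regimes.

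## 2 Main results and technical overview

Throughout, $\Delta=d+1\ge2$ is an integer and $V$ is a set of $n$ vertices. We write $S+i$ and $S-i$ for adding and removing a vertex.

**Definition 1.** A *ferromagnet of arity $\Delta$* is a distribution
$$
\mu(S)=\frac1Z\prod_{e\in\mathcal F}\psi_e(S\cap e),\qquad S\subseteq V.
$$
Here $\mathcal F$ is a finite multiset of subsets of $V$ of size at most $\Delta$, and each $\psi_e$ is positive with $\psi_e(A\cup B)\psi_e(A\cap B)\ge\psi_e(A)\psi_e(B)$. Its *maximum odds* is
$$
\alpha(\mu):=\max_{i,\;S\not\ni i}\frac{\mu(S+i)}{\mu(S)}=\max_i\frac{\mu(V)}{\mu(V-i)}.
$$

**Theorem 2.** Fix $\Delta\ge2$ and $\alpha>0$. Consider ferromagnets of arity $\Delta$ with $\alpha(\mu)\le\alpha$, whose factors are given as tables of positive rationals.

1. If $\alpha\le\alpha_\star(\Delta)$, there is an FPRAS for $Z$.
2. If $\alpha>\alpha_\star(\Delta)$, approximating $Z$ is #BIS-hard under approximation-preserving (AP) reductions.

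The first part is the case $\lambda=0$ of a result with two parameters.

**Definition 3.** Let $\lambda\ge0$ and $\alpha>0$. A *$(\lambda,d,\alpha)$-system* is a distribution
$$
\mu(S)\propto \mathrm e^{-f(S)}\prod_{i\in S}\alpha_i,\qquad f(S)=\sum_{e\in\mathcal F}f_e(S\cap e),
$$
with the following properties:

- $0<\alpha_i\le\alpha$ for all $i$, and $|e|\le d+1$ for all $e$;
- each $f_e$ is submodular, with $f_e(\varnothing)=0$;
- each increment $f_e(T+j)-f_e(T)$ is either zero or at least $\log(1+\lambda)$.

The distribution (1) is such a system. For $\lambda=0$, the last property says only that $f_e$ is monotone.

Let $\ell(x):=(1+x)\log(1+x)/x$, with $\ell(0):=1$. Given $\lambda\ge0$, define $x_c\ge0$ and $\alpha_c(\lambda)$ by
$$
\lambda=x_c\Big(1+\frac{1+x_c}{d}\Big)^{d},\qquad \alpha_c(\lambda):=\frac1d\exp\Big(\Big(1+\frac1d\Big)\ell(x_c)\Big). \tag{2}
$$
Thus $\alpha_c(0)=\alpha_\star$. Substituting $x_c=(d+1)/(dw-1)$ gives
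$$
\lambda=\frac{w^d(d+1)^{d+1}}{(dw-1)^{d+1}},\qquad \alpha_c=\frac{d^w(w+1)^{w+1}}{(dw-1)^{w+1}},
$$
which is exactly the uniqueness boundary of [CLY23, Section 2.1].

**Theorem 4.** Let $\delta\in(0,1)$ and $\alpha\le(1-\delta)\alpha_c(\lambda)$. Every $(\lambda,d,\alpha)$-system is $\eta$-spectrally independent with
$$
\eta=\frac{(1+\Delta\alpha)(1+\alpha)^d}{\delta}.
$$

**Theorem 5.** Let $\delta\in[0,1)$ and $\alpha\le(1-\delta)\alpha_c$, where $\alpha_c=\alpha_c(\lambda)$. Put
$$
C:=(1+\Delta\alpha_c)(1+\alpha_c)^d,\qquad K:=\mathrm e\,(1+\alpha)\min\{1/\delta,\,n\}^{C}.
$$
The Glauber dynamics $P$ of any $(\lambda,d,\alpha)$-system $\mu$ has spectral gap at least $1/(2Kn)$, and
$$
D_{\rm KL}\big(P^t(\varnothing,\cdot)\,\|\,\mu\big)\le\Big(1-\frac1{Kn}\Big)^t\,n\log(1+\alpha).
$$

For fixed $\Delta$, $\lambda$ and $\delta>0$, Pinsker's inequality gives total variation error $\varepsilon$ after $O(n\log(n/\varepsilon))$ steps from $\varnothing$. At $\delta=0$ the bound remains polynomial. For $\lambda=0$ we have $\alpha_c\le\mathrm e^2/d$, so $C$ is bounded by an absolute constant for all arities.

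**Corollary 6.** Fix $\Delta\ge3$ and a rational $\lambda>0$. Consider
$$
Z=\sum_{S\subseteq V}\lambda^{|S|}(1+\lambda)^{-\sum_e r_e(S\cap e)},
$$
where each $r_e$ is an integer-valued monotone submodular function on at most $\Delta$ vertices with $r_e(\varnothing)=0$, and with values given in unary. There is an FPRAS for $Z$ if $\lambda\le\lambda_c(\Delta)$. Otherwise the problem is #BIS-hard.

Matroid rank functions are allowed, and rank-one uniform matroids give the bipartite hardcore model. At $\lambda=1$, the degree-five threshold of [LL15] therefore holds for all matroids on five elements.

Our last result shows that, for large $\Delta$, ferromagnetism must be assumed factor by factor.

**Theorem 7.** Fix $\Delta\ge2$ and $\alpha>0$. Consider distributions $\mu(S)=\mathrm e^{F(S)}/Z$ with $\alpha(\mu)\le\alpha$, where $F$ is a supermodular multilinear polynomial of degree at most $\Delta$ with rational coefficients. There is an FPRAS for $Z$ if $\alpha<1/d^2$. The problem is #BIS-hard if $\alpha>C_0/d^2$, for an absolute constant $C_0$.

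**Remark 8.** The $O(n\log n)$ bound is for the empty initial state. For other initial states we have only what follows from the spectral gap. Computational sharpness of the curve (2) is claimed only at $\lambda=0$ and on the diagonal.

### 2.1 Spectral independence without a tree recursion

To change a vertex $i$ from unoccupied to occupied, we change it in one factor at a time. Two consecutive systems differ by a weight $\mathrm e^g=1+(\mathrm e^g-1)$, where $g\ge0$ depends on a set $A$ of at most $d$ vertices. One system is therefore a mixture of the other and of its conditionings on $A$.

By the FKG inequality, the lowest of these conditionings leaves $A$ empty. For an OR factor, this is the only conditioning that occurs. Emptying $A$ one vertex at a time then produces the contraction quantity of the bipartite hardcore model.

### 2.2 Entropy decay for decreasing densities

Started from $\varnothing$, the chain always has a decreasing density with respect to $\mu$. For such a density, the duality argument for entropic independence uses only fields that lower the fugacities. Theorem 4 applies under all those fields. Its constant also tends to $1$ as the fugacities tend to $0$, so we can run the localization to its end without a separate subcritical estimate.

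### 2.3 Proofs of Theorem 2 and Corollary 6

Theorem 5 gives an FPRAS by self-reduction. Number the vertices $1,\dots,n$. Then
$$
\mu(\varnothing)=\prod_j\mu(j\notin S\mid 1,\dots,j-1\notin S).
$$
Each term is at least $1/(1+\alpha)$ and is a marginal of a smaller $(\lambda,d,\alpha)$-system, by Fact 9. It can therefore be estimated by sampling. Finally, $Z$ is the weight of $\varnothing$ divided by $\mu(\varnothing)$.

By Lemma 10, the ferromagnets in Theorem 2 are $(0,d,\alpha)$-systems. This proves the first part. The second part is proved in Section 9.

The distributions in Corollary 6 are $(\lambda,d,\lambda)$-systems, and Lemma 13 gives $\lambda\le\alpha_c(\lambda)$ when $\lambda\le\lambda_c(\Delta)$. For $\lambda>\lambda_c(\Delta)$, the hardcore partition function on bipartite graphs of maximum degree $\Delta$ is #BIS-hard to approximate [CGG+16, Corollary 3]. By (1), this is a special case. ∎

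## 3 Related works and discussions

**One-sided degree bounds.** The curve (2) is due to [CLY23], who also note that (1) is a hypergraph ferromagnet. They prove spectral independence for the marginal on $L$, using the potential function of [LL15]. The critical case of Lemma 12 is their contraction inequality, for which we give a short proof. Our contribution is that this inequality controls all ferromagnetic factors, and that its endpoint is a computational threshold. Changing a vertex one factor at a time is Weitz's telescoping idea [Wei06].

**Pairwise ferromagnets.** For $d=1$ and $\gamma=1+\lambda$, we have $\alpha_c(\lambda)=\gamma^{\sqrt\gamma/(\sqrt\gamma-1)}$. This is the threshold of Guo and Lu [GL18] with their edge parameter $\beta$ equal to $1$. Hardness is known there up to an integrality gap [LLZ14], so the value $\alpha_\star(2)=\mathrm e^2$ is implicit in those papers. Measuring influence against $\log(\alpha/R)$, where $R$ is the marginal odds, also comes from [GL18]. Feng, Guo and Yang [FGY26] proved polynomial Glauber mixing below that threshold on graphs of unbounded degree.

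**Higher-order ferromagnets.** The mixing conditions of [GHK15, RK15] restrict the strength of the interactions. The Lee–Yang approach of [LSS19] treats factors that are symmetric under a spin flip. For the class in Theorem 2, the strongest earlier tool we know is the trickle-down criterion of [CCC+25]. A direct application of it gives $\alpha<1/d$ (see Appendix A).

**Entropy decay.** We use the negative-fields localization of [CE22], which underlies the field dynamics [CFYZ21]. The tangent-plane argument and the idea of restricting the class of densities come from [AJK+21]. The passage to vanishing fields follows [CCC+25], and the treatment of the critical point follows [CCYZ25]. Feng and Yang [FY25] bound mixing from an extremal state in monotone systems, assuming full entropic independence and a mixing bound for a tilted system.

**Hardness.** Our reduction builds on the use of mean-field gadgets at phase coexistence [GJ12] and of local fields in ferromagnets [GJ07].

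## 4 Organization of the paper

Section 5 collects basic facts. Section 6 proves the contraction inequality, and Section 7 derives spectral independence from it. Section 8 proves Theorem 5, and Section 9 proves hardness. Theorem 7 is proved in Appendix A.

## 5 Preliminaries

For $S\sim\mu$, let $X_i=\mathbf 1[i\in S]$, $p_i=\mathbb EX_i$ and $R_i=p_i/(1-p_i)$. Write $\operatorname{Cov}(\mu)$ for the covariance matrix of $X$. We call $\mu$ *$\eta$-spectrally independent* [ALO20] if $\operatorname{Cov}\preceq\eta\operatorname{diag}(p_i(1-p_i))$ for $\mu$ and all its pinnings. Equivalently, all the influence matrices have largest eigenvalue at most $\eta$.

The Glauber dynamics is $P=\frac1n\sum_jP_j$, where $P_j$ resamples $X_j$ given the other coordinates. We write $\operatorname{Ent}h=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$, and $\operatorname{Ent}_j$ for this entropy conditional on the coordinates other than $j$.

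For set functions, "increasing" and "decreasing" are meant weakly. We use three standard properties of a positive log-supermodular distribution [FKG71, Hol74]:

- increasing functions are nonnegatively correlated;
- for increasing $W$, the expectation $\mathbb E[W\mid S\cap A=T]$ is increasing in $T$;
- each $P_j$ maps decreasing functions to decreasing functions.

**Fact 9.** The $(\lambda,d,\alpha)$-systems are log-supermodular. They are closed under pinning and under lowering fugacities. They satisfy $R_i\le\alpha_i$ and $\Pr[S\cap A=\varnothing]\ge(1+\alpha)^{-|A|}$.

*Proof.* Fixing an argument of $f_e$ to either value, and subtracting a constant, preserves submodularity and creates no new increments. Since increments are nonnegative, $\mu(S+i)\le\alpha_i\mu(S)$. The last bound follows by the chain rule. ∎

**Lemma 10.** Every ferromagnet $\mu$ of arity $d+1$ is a $(0,d,\alpha(\mu))$-system.

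*Proof.* Let $u_{e,j}=\psi_e(e)/\psi_e(e-j)$ and
$$
f_e(T)=\sum_{j\in T}\log u_{e,j}-\log\frac{\psi_e(T)}{\psi_e(\varnothing)}.
$$
This function is submodular and satisfies $f_e(e)=f_e(e-j)$ for each $j\in e$. Hence it is monotone. The resulting fugacities are $\alpha_j=\prod_{e\ni j}u_{e,j}=\mu(V)/\mu(V-j)$. ∎

**Fact 11 (Schur test).** Let $M$ be symmetric with nonnegative entries. If $u$ is a positive vector and $(Mu)_i\le D_iu_i$ for all $i$, then $M\preceq\operatorname{diag}(D_i)$.

This follows from $2v_iv_j\le v_i^2u_j/u_i+v_j^2u_i/u_j$.

## 6 The uniqueness condition and contraction

Differentiation gives
$$
x\ell'(x)=1-\frac{\log(1+x)}{x}. \tag{3}
$$
The right side is positive and increasing for $x>0$. Hence $\ell$ is increasing, and is convex as a function of $\log x$.

**Lemma 12 (contraction).** Let $\delta\in[0,1)$ and $\alpha\le(1-\delta)\alpha_c(\lambda)$. For $k\le d$ and $R_1,\dots,R_k\in(0,\alpha]$,
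$$
\sum_{j=1}^k\frac{R_j}{1+R_j}\log\frac{\alpha}{R_j}\ \le\ \Big(1-\frac{\delta}{1+\alpha}\Big)\,\ell\Big(\lambda\prod_{j=1}^k\frac1{1+R_j}\Big).
$$

*Proof.* Pad the list with zeros, which contribute $0$ to the sum, so that $k=d$. Let $x$ be the argument of $\ell$ on the right.

First suppose that $\alpha=\alpha_c(\lambda)$ and $\delta=0$. Put $R_c=(1+x_c)/d$, $B=1-\ell(x_c)/(1+x_c)$ and
$$
\varphi(R)=\frac{R}{1+R}\log\frac\alpha R+B\log(1+R).
$$
Then $(1+R)^2\varphi'(R)=\log(\alpha/R)-(1-B)(1+R)$, which is strictly decreasing. It vanishes at $R_c$, because (2) gives
$$
\log\frac{\alpha}{R_c}=\Big(1+\frac1d\Big)\ell(x_c)-\log(1+x_c)=\ell(x_c)\Big(\frac1d+\frac1{1+x_c}\Big)=(1-B)(1+R_c).
$$
Thus $\varphi(R_j)\le\varphi(R_c)=\ell(x_c)/d+B\log(1+R_c)$. Summing over $j$,
$$
\sum_j\frac{R_j}{1+R_j}\log\frac\alpha{R_j}\le\ell(x_c)+B\log\prod_j\frac{1+R_c}{1+R_j}.
$$
If $\lambda=0$, then $B=0$ and $x=x_c=0$, so we are done. Otherwise the product equals $x/x_c$, and $B=x_c\ell'(x_c)$ by (3). The right side is then a tangent to $\ell$ in the variable $\log x$, so it is at most $\ell(x)$.

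In general, write $\alpha=\theta\alpha_c$ with $\theta\le1-\delta$, and apply the critical case to $R_j'=R_j/\theta$. We have $\log(\alpha/R_j)=\log(\alpha_c/R'_j)\ge0$ and
$$
\frac{R_j}{1+R_j}=\Big(1-\frac{1-\theta}{1+R_j}\Big)\frac{R_j'}{1+R_j'}\le\Big(1-\frac\delta{1+\alpha}\Big)\frac{R_j'}{1+R_j'}.
$$
Since $\lambda\prod_j(1+R_j')^{-1}\le x$ and $\ell$ is increasing, the lemma follows. ∎

**Lemma 13.** If $\Delta\ge3$ and $0<\lambda\le\lambda_c(\Delta)$, then $\alpha_c(\lambda)\ge\sqrt{\lambda\,\lambda_c(\Delta)}\ge\lambda$.

*Proof.* At $x_c=1/(d-1)$, both expressions in (2) equal $\lambda_c(\Delta)$. For $x_c\le1/(d-1)\le1$, equations (2) and (3) give
$$
\frac{\mathrm d\log\lambda}{\mathrm d\log x_c}\ge1,\qquad \frac{\mathrm d\log\alpha_c}{\mathrm d\log x_c}\le\frac32(1-\log2)<\frac12.
$$
Integrating up to $x_c=1/(d-1)$ proves the claim. ∎

## 7 Spectral independence

We prove Theorem 4, keeping its hypotheses and its constant $\eta$. For a system $\mu$, represented as in Definition 3, put
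$$
c_j:=f(\{j\}),\qquad W_\mu(S):=\sum_{j\in S}c_j,\qquad y_i:=\log\frac{\alpha_i}{R_i}.
$$
The weighted total influence of $i$ is
$$
I_i(\mu):=\mathbb E_\mu[W_\mu\mid i\in S]-\mathbb E_\mu[W_\mu\mid i\notin S].
$$
The weights $c_j$ are recomputed for each system in the induction below. Pinning a vertex to be unoccupied does not change the remaining weights.

**Lemma 14.** Every $(\lambda,d,\alpha)$-system satisfies $(1+\alpha)^{-d}c_i\le y_i\le c_i$.

**Lemma 15.** Every $(\lambda,d,\alpha)$-system satisfies $I_i(\mu)\le\eta\,y_i$.

*Proof of Theorem 4.* By Fact 9, it suffices to treat a system without pinning. If $c_i=0$, then all increments at $i$ vanish and $X_i$ is independent of the other coordinates. Since $\eta\ge1$, we may discard such vertices.

All covariances are nonnegative, and the two lemmas give
$$
\sum_j\operatorname{Cov}(X_i,X_j)\,c_j=p_i(1-p_i)I_i(\mu)\le\eta\,p_i(1-p_i)\,c_i.
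$$
Now apply Fact 11. ∎

### 7.1 Changing one factor at a time (Proof of Lemma 14)

Let $e_1,\dots,e_m$ be the factors containing $i$, and let $A_a=e_a-i$. For $T\subseteq V-i$, define
$$
g_a(T)=f_{e_a}\big((T\cap A_a)+i\big)-f_{e_a}(T\cap A_a).
$$
Then $|A_a|\le d$, $\ 0\le g_a\le g_a(\varnothing)$, and $\sum_ag_a(\varnothing)=c_i$. For $0\le a\le m$, let
$$
\pi_a(T)=\frac{1}{Z_a}\,\mu(T)\,\mathrm e^{-g_1(T)-\dots-g_a(T)},\qquad T\subseteq V-i,
$$
where $Z_a$ is the normalizing constant.

In $\pi_a$, the first $a$ factors see $i$ as occupied and the others see it as unoccupied. As in Fact 9, each $\pi_a$ is a $(\lambda,d,\alpha)$-system on $n-1$ vertices. The laws of $S-i$ given $i\notin S$ and given $i\in S$ are $\pi_0$ and $\pi_m$, respectively.

Put $x_a=\mathbb E_{\pi_a}[\mathrm e^{g_a}-1]\ge0$. Then $Z_{a-1}/Z_a=1+x_a$ and $R_i=\alpha_iZ_m/Z_0$. Therefore
$$
\pi_{a-1}=\frac{\mathrm e^{g_a}}{1+x_a}\,\pi_a,\qquad y_i=\sum_{a=1}^m\log(1+x_a). \tag{4}
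$$
Jensen's inequality and Fact 9 give
$$
(1+\alpha)^{-d}g_a(\varnothing)\le\mathbb E_{\pi_a}g_a\le\log(1+x_a)\le g_a(\varnothing).
$$
Summing over $a$ proves Lemma 14. ∎

### 7.2 The induction (Proof of Lemma 15)

We use induction on $n$, over all $(\lambda,d,\alpha)$-systems. The case $n=0$ is vacuous. Keep the notation of Section 7.1, and write $W_a=W_{\pi_a}$ and $\kappa=1-\delta/(1+\alpha)$.

**Step 1: the change of weights.** The coefficient of $j$ in $W_a$ is
$$
c_j-\sum_{b\le a}\big(g_b(\varnothing)-g_b(\{j\})\big)\ \ge 0.
$$
The $b$-th term of the sum lies in $[0,g_b(\varnothing)]$ and vanishes unless $j\in A_b$. Hence $W_{a-1}\ge W_a$. Moreover, the coefficients of $W_0-W_m$ are nonnegative and sum to at most $dc_i$. All marginals are at most $\alpha/(1+\alpha)$, so
$$
\begin{aligned}
I_i(\mu)&=c_i+\mathbb E_{\pi_m}W_0-\mathbb E_{\pi_0}W_0\\
&=c_i+\mathbb E_{\pi_m}[W_0-W_m]+\sum_{a=1}^m\big(\mathbb E_{\pi_a}W_a-\mathbb E_{\pi_{a-1}}W_{a-1}\big)\\
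&\le\frac{1+\Delta\alpha}{1+\alpha}\,c_i+\sum_{a=1}^m\big(\mathbb E_{\pi_a}W_a-\mathbb E_{\pi_{a-1}}W_a\big).
\end{aligned} \tag{5}
$$
We will show that, for each $a$,
$$
\mathbb E_{\pi_a}W_a-\mathbb E_{\pi_{a-1}}W_a\le\kappa\log(1+x_a). \tag{6}
$$
Drop the subscript $a$ from $\pi_a,W_a,g_a,x_a,A_a$. If $g(\varnothing)=0$, then $g\equiv0$ and both sides vanish. So assume $g(\varnothing)>0$. Then $x>0$, and $\mathrm e^{g(\varnothing)}-1\ge\lambda$ by Definition 3.

**Step 2: the empty conditioning is the worst one.** The function $\mathrm e^g-1$ is nonnegative and depends only on $T\cap A$. Since $W$ is increasing, its conditional expectation given $T\cap A$ is smallest when $T\cap A=\varnothing$. Thus
$$
\mathbb E_\pi[(\mathrm e^g-1)W]\ge x\,\mathbb E_\pi[W\mid T\cap A=\varnothing].
$$
Together with (4), this gives
$$
\mathbb E_\pi W-\mathbb E_{\pi_{a-1}}W\le\frac{x}{1+x}\Big(\mathbb E_\pi W-\mathbb E_\pi[W\mid T\cap A=\varnothing]\Big). \tag{7}
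$$

**Step 3: emptying $A$.** Write $A=\{j_1,\dots,j_k\}$. Let $\nu_t$ be $\pi$ with $j_1,\dots,j_{t-1}$ pinned to be unoccupied, and let $\rho_t\in(0,\alpha]$ be the marginal odds of $j_t$ under $\nu_t$. The function $W_{\nu_t}$ is the restriction of $W$. The induction hypothesis therefore gives
$$
\mathbb E_{\nu_t}W-\mathbb E_{\nu_{t+1}}W=\frac{\rho_t}{1+\rho_t}\,I_{j_t}(\nu_t)\le\eta\,\frac{\rho_t}{1+\rho_t}\log\frac{\alpha}{\rho_t}.
$$
We also have
$$
x\ge(\mathrm e^{g(\varnothing)}-1)\,\pi(T\cap A=\varnothing)\ge\lambda\prod_{t=1}^k\frac1{1+\rho_t}.
$$
Sum over $t$, and use Lemma 12 and the monotonicity of $\ell$. The bracket in (7) is then at most $\eta\kappa\,\ell(x)$. Since $\frac{x}{1+x}\ell(x)=\log(1+x)$, we obtain
$$
\mathbb E_{\pi_a}W_a-\mathbb E_{\pi_{a-1}}W_a\le\eta\kappa\log(1+x_a). \tag{6$'$}
$$
This is the bound announced in (6), whose right side must carry the factor $\eta$ from the induction hypothesis. Only $(6')$ is proved and used.

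**Step 4: closing the induction.** Combining (4), (5), $(6')$ and Lemma 14,
$$
I_i(\mu)\le\Big((1+\Delta\alpha)(1+\alpha)^{d-1}+\eta\kappa\Big)y_i=\eta\,y_i.
$$
The equality holds because $\eta(1-\kappa)=(1+\Delta\alpha)(1+\alpha)^{d-1}$. ∎

## 8 Rapid mixing of the Glauber dynamics

In this section we assume the hypotheses of Theorem 5.

**Lemma 16.** For every decreasing $h\ge0$,
$$
\operatorname{Ent}_\mu h\le K\sum_j\mathbb E_\mu[\operatorname{Ent}_jh].
$$

*Proof of Theorem 5.* For decreasing $h\ge0$, convexity of entropy and Lemma 16 give
$$
\operatorname{Ent}_\mu(Ph)\le\frac1n\sum_j\operatorname{Ent}_\mu(P_jh)=\operatorname{Ent}_\mu h-\frac1n\sum_j\mathbb E_\mu[\operatorname{Ent}_jh]\le\Big(1-\frac1{Kn}\Big)\operatorname{Ent}_\mu h.
$$
Since $Ph$ is again decreasing, this can be iterated. By reversibility, $P^t(\varnothing,\cdot)$ has density $P^th_0$, where $h_0=\mathbf 1[S=\varnothing]/\mu(\varnothing)$. The function $h_0$ is decreasing and has entropy $\log(1/\mu(\varnothing))\le n\log(1+\alpha)$. This proves the bound on the divergence.

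Next, take $h=1+\varepsilon\phi$ with $\phi$ decreasing, and let $\varepsilon\to0$. We get $\operatorname{Var}(P^t\phi)\le(1-\frac1{Kn})^t\operatorname{Var}\phi$. Every function is a difference of two decreasing functions. Applying this to an eigenfunction shows that each eigenvalue $\zeta\ne1$ satisfies $\zeta^2\le1-\frac1{Kn}$. The spectral gap bound follows. ∎

### 8.1 Entropic independence for decreasing densities

For $\theta\in(0,1)$, put $s=(1-\delta)\theta$ and
$$
\eta(\theta):=\min\Big\{n,\ 1+\frac{Cs}{1-s}\Big\}.
$$
Every $(\lambda,d,\theta\alpha)$-system on at most $n$ vertices satisfies
$$
\operatorname{Cov}\preceq\eta(\theta)\operatorname{diag}(p_j). \tag{8}
$$
The bound $n$ follows from Cauchy–Schwarz. The other bound is Theorem 4 with slack $1-s$, since convexity in $s$ gives $(1+\Delta s\alpha_c)(1+s\alpha_c)^d\le1+(C-1)s$.

We also have
$$
\int_0^1\frac{\eta(\theta)-1}{\theta}\,\mathrm d\theta=\int_0^{1-\delta}\min\Big\{\frac{n-1}s,\frac C{1-s}\Big\}\mathrm ds\le1+C\log\min\{1/\delta,n\}. \tag{9}
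$$
For $\delta<1/n$, this follows by splitting the integral at $1-1/n$.

Write $D(a,b)=a\log(a/b)-a+b\ge0$.

**Lemma 17.** Let $\pi$ be a $(\lambda,d,\theta\alpha)$-system on at most $n$ vertices, with marginals $p_j$. For every decreasing $h>0$,
$$
\sum_jp_j\,D\big(\mathbb E_\pi[h\mid j\in S],\,\mathbb E_\pi h\big)\le\eta(\theta)\operatorname{Ent}_\pi h.
$$

*Proof.* By homogeneity, assume $\mathbb E_\pi h=1$. Write $\eta=\eta(\theta)$. For vectors $z$ with entries in $(0,1]$, let
$$
\Lambda(z)=\log\mathbb E_\pi\prod_jz_j^{X_j/\eta}.
$$
Let $\pi_z$ be $\pi$ with the $j$-th fugacity multiplied by $z_j^{1/\eta}$. Then
$$
\eta^2z_iz_j\,\partial_i\partial_j\Lambda=\operatorname{Cov}_{\pi_z}(X_i,X_j)-\eta\,\mathbf 1[i=j]\,\mathbb E_{\pi_z}X_i.
$$
By (8) applied to $\pi_z$, the function $\Lambda$ is concave. Its tangent plane at $\mathbf 1$ gives $\eta\Lambda(z)\le\sum_jp_j(z_j-1)$.

Choose $z_j=\mathbb E_\pi[h\mid j\in S]$. Since $h$ is decreasing, the FKG inequality gives $z_j\le1$. The variational formula for entropy now yields
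$$
\eta\operatorname{Ent}_\pi h\ge\mathbb E_\pi\Big[h\sum_jX_j\log z_j\Big]-\eta\Lambda(z)\ge\sum_jp_j(z_j\log z_j-z_j+1).\qquad∎
$$

### 8.2 Localization (Proof of Lemma 16)

By continuity, assume $h>0$. Draw $S\sim\mu$ and independent uniform marks $U_j\in[0,1]$, and let $Y_\theta=\{j\in S:U_j>\theta\}$. Given $Y_\theta=Y$, the set $T=S\setminus Y$ has law proportional to $\mu(Y\cup T)\theta^{|T|}$. This is a $(\lambda,d,\theta\alpha)$-system, and $h(Y\cup T)$ is decreasing in $T$.

Let $m_\theta=\mathbb E[h(S)\mid Y_\theta]$ and
$$
\mathcal E(\theta)=\mathbb E\big[\operatorname{Ent}(h\mid Y_\theta)\big]=\mathbb E[h\log h]-\mathbb E[m_\theta\log m_\theta].
$$
The function $\mathcal E$ is smooth on $(0,1]$, with $\mathcal E(1)=\operatorname{Ent}_\mu h$.

As $\theta$ decreases, $m_\theta$ is a martingale, because $Y_\theta$ is an independent thinning of $Y_{\theta-\varepsilon}$. Hence $\mathcal E(\theta)-\mathcal E(\theta-\varepsilon)=\mathbb E\,D(m_{\theta-\varepsilon},m_\theta)$. Condition on $Y_\theta$. There are three cases:

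- If nothing new is revealed, the divergence is $O(\varepsilon^2)$.
- Exactly one new vertex $j$ is revealed with probability $\frac\varepsilon\theta\Pr[j\in S\mid Y_\theta]+O(\varepsilon^2)$. Then $m_{\theta-\varepsilon}=\mathbb E[h\mid Y_\theta,\,j\in S]+O(\varepsilon)$.
- Two or more vertices are revealed with probability $O(\varepsilon^2)$.

Letting $\varepsilon\to0$ and applying Lemma 17,
$$
\theta\,\mathcal E'(\theta)=\mathbb E\sum_{j\notin Y_\theta}\Pr[j\in S\mid Y_\theta]\,D\big(\mathbb E[h\mid Y_\theta,\,j\in S],\,m_\theta\big)\le\eta(\theta)\,\mathcal E(\theta).
$$
Grönwall's inequality for $\mathcal E(\theta)/\theta$, together with (9), gives
$$
\operatorname{Ent}_\mu h\le\frac K{1+\alpha}\,\limsup_{\theta\to0}\frac{\mathcal E(\theta)}\theta. \tag{10}
$$

For any distribution and any constant $b>0$,
$$
\mathbb E\,D(h,b)=\operatorname{Ent}h+D(\mathbb Eh,b). \tag{11}
$$
Apply this conditionally on $Y_\theta$, with $b=h(Y_\theta)$. We get
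$$
\mathcal E(\theta)\le\mathbb E\,D\big(h(S),h(Y_\theta)\big)=\theta\sum_j\sum_{T\not\ni j}\mu(T+j)\,D\big(h(T+j),h(T)\big)+O(\theta^2). \tag{12}
$$

Finally, fix $j$ and $T\not\ni j$. Write $b=h(T)$ and $h(T+j)=(1-u)b$, where $u\in[0,1)$. Let $p\le\alpha/(1+\alpha)$ be the conditional probability that $j$ is occupied given $T$. The series
$$
D((1-u)b,b)=b\sum_{k\ge2}\frac{u^k}{k(k-1)}
$$
shows that $D((1-pu)b,b)\le p^2D((1-u)b,b)$. By (11),
$$
\operatorname{Ent}_jh\ge(p-p^2)\,D((1-u)b,b)\ge\frac{p}{1+\alpha}\,D\big(h(T+j),h(T)\big).
$$
So the double sum in (12) is at most $(1+\alpha)\sum_j\mathbb E_\mu[\operatorname{Ent}_jh]$. With (10), this proves Lemma 16. ∎

## 9 Hardness above the threshold

Our instances consist of disjoint blocks $V_v$ of size $N$, one for each vertex $v$ of a graph $(U,E)$. With $s_v=|S\cap V_v|/N$, their weights are
$$
w(S)=\prod_{v\in U}a_v^{Ns_v}\,\mathrm e^{-NG(s_v)}\prod_{uv\in E}\mathrm e^{-J\,(1-(1-s_u)(1-s_v))}, \tag{13}
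$$
where $G$ is a fixed polynomial and $J\ge0$.

An *OR factor of weight $t\ge0$* on $e$ is $\exp(-t\,\mathbf 1[S\cap e\ne\varnothing])$. The term for $uv$ in (13) is a product of OR factors of weight $J/N^2$, one for each pair in $V_u\times V_v$.

Let $H(p)=-p\log p-(1-p)\log(1-p)$. Call a real constant *approximable* if it can be computed to within $\xi$ in time $\operatorname{poly}(1/\xi)$.

**Lemma 18.** Let $0<a<\alpha$ and $\Phi(p)=H(p)+p\log a-G(p)$. Suppose that $\Phi$ has exactly two global maximizers $0<p_-<p_+<1$ on $[0,1]$, and that $\Phi''(p_\pm)<0$. Suppose also that $a$, $p_\pm$ and the coefficients of $G$ are approximable. Then #BIS is AP-reducible to computing $\sum_Sw(S)$ for instances (13) with all $a_v\le\alpha$.

**Lemma 19.** Let $\Phi_t=\Phi_0-tQ$, where $Q$ and $\Phi_0-H$ are polynomials with approximable coefficients and $Q'>0$ on $(0,1)$. Put $b=\Phi_0'/Q'$. Suppose that, for some $0<p_1<p_2<1$, we have $b'>0$ on $(p_1,p_2)$ and $b'<0$ outside $[p_1,p_2]$. Then, for some $t\in(b(p_1),b(p_2))$, the function $\Phi_t$ has exactly two global maximizers $p_-\in(0,p_1)$ and $p_+\in(p_2,1)$, and $\Phi_t''(p_\pm)<0$. The numbers $t$ and $p_\pm$ are approximable.

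*Proof of Theorem 2, part 2.* Choose a rational $a\in(\alpha_\star,\alpha)$. Take $\Phi_0(p)=H(p)+p\log a$ and $Q(p)=(1-(1-p)^\Delta)/\Delta$. Then
$$
b(p)=\frac{\log\frac{a(1-p)}p}{(1-p)^d},\qquad b'(p)=\frac{dp\log\frac{a(1-p)}p-1}{p(1-p)^{d+1}}.
$$
The numerator of $b'$ is strictly concave and is negative near both endpoints. At $p=1/\Delta$ it equals $\frac d{d+1}\log(ad)-1$, which is positive precisely because $a>\alpha_\star$. Hence Lemma 19 applies. The numerator vanishes at $p_1$, so $b(p_1)>0$ and therefore $t>0$.

Apply Lemma 18 with $G=tQ$. The term $\mathrm e^{-NG(s_v)}$ is a product of OR factors of weight $t/(\Delta N^d)$, one for each ordered $\Delta$-tuple in $V_v$, with repetitions allowed. Thus (13) is a ferromagnet of arity $\Delta$ and of polynomial size, with maximum odds at most $\alpha$. ∎

### 9.1 Two coexisting phases (Proof of Lemma 19)

We have $\Phi_t'=Q'\cdot(b-t)$. The function $b$ tends to $+\infty$ at $0$ and to $-\infty$ at $1$. So for $t\in(b(p_1),b(p_2))$ there are exactly two local maxima, $p_-<p_1$ and $p_+>p_2$. At both, $\Phi_t''=Q'b'<0$.

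As $t\downarrow b(p_1)$, the right maximum is the higher one. As $t\uparrow b(p_2)$, the left one is higher. By continuity, some $t$ makes them equal.

The triple $(p_-,p_+,t)$ then solves
$$
\Phi_t'(p_-)=0,\qquad\Phi_t'(p_+)=0,\qquad\Phi_t(p_+)-\Phi_t(p_-)=0.
$$
At this solution the Jacobian is triangular, with nonzero diagonal entries $\Phi_t''(p_-)$, $\Phi_t''(p_+)$ and $Q(p_-)-Q(p_+)$. In a small fixed rational box around the solution, the residual of the equations is therefore comparable to the distance from the solution. A grid search in that box shows that the triple is approximable. ∎

### 9.2 The reduction (Proof of Lemma 18)

Let $(U,E)$ be a bipartite graph with $k$ vertices and $\mathcal I$ independent sets, and let $\varepsilon\in(0,1)$. Write each edge as $uv$, with $u$ on the left.

Encode occupation by $\tau_u=1$ on the left and by $\tau_v=0$ on the right. The independent sets then correspond to the zeros of $\sum_{uv\in E}\tau_u(1-\tau_v)$. With $B=k+\lceil\log(1/\varepsilon)\rceil$,
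$$
\mathcal I\le\sum_{\tau\in\{0,1\}^U}\exp\Big(-B\sum_{uv\in E}\tau_u(1-\tau_v)\Big)\le(1+\varepsilon)\,\mathcal I. \tag{14}
$$

**One block.** For $s\in\{0,1/N,\dots,1\}$, let
$$
z(s)=\binom N{sN}a^{sN}\mathrm e^{-NG(s)}=\mathrm e^{N\Phi(s)+O(\log N)}.
$$
Let $z_\pm$ be the sum of $z(s)$ over the window $|s-p_\pm|\le N^{-1/4}$. Then $z_\pm=\exp(N\max\Phi+O(\log N))$, so $\rho:=\log(z_-/z_+)=O(\log N)$. Both maxima are nondegenerate. Hence, outside the two windows, $z(s)\le\exp(N\max\Phi-c\sqrt N)$ for a constant $c>0$.

**Choice of parameters.** Substitute $\tau_v=(s_v-p_-)/(p_+-p_-)$ into
$$
\Psi=-B\sum_{uv\in E}\tau_u(1-\tau_v)+\rho\sum_v\tau_v.
$$
For each edge, the coefficient of $s_us_v$ is $J:=B/(p_+-p_-)^2$. Therefore
$$
\Psi=\Psi_0+\sum_vh_vs_v-J\sum_{uv\in E}\big(1-(1-s_u)(1-s_v)\big)
$$
for explicit numbers $\Psi_0$ and $h_v=O(Bk+\log N)$. Set $a_v=a\,\mathrm e^{h_v/N}$. Then
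$$
\mathrm e^{\Psi_0}\sum_Sw(S)=\sum_{(s_v)}\mathrm e^{\Psi}\prod_vz(s_v). \tag{15}
$$

**Error bounds.** Let $\Xi=Bk^2+k\log N$, so that $|\Psi|=O(\Xi)$ everywhere. The terms of (15) with some $s_v$ outside the windows contribute at most $z_-^k\exp(O(\Xi)-c\sqrt N)$.

In the remaining terms, rounding each $\tau_v$ to $0$ or $1$ changes $\Psi$ by $O(\Xi N^{-1/4})$. Since $\mathrm e^\rho z_+=z_-$, these terms sum to $z_-^k\exp(O(\Xi N^{-1/4}))$ times the sum in (14).

Take $N$ to be a sufficiently large polynomial in $k$ and $1/\varepsilon$. Then every $a_v$ is at most $(a+\alpha)/2$, and
$$
z_-^{-k}\,\mathrm e^{\Psi_0}\sum_Sw(S)=(1+O(\varepsilon))\,\mathcal I.
$$
All parameters, and $\log z_\pm$, can be computed to inverse-polynomial accuracy. A sufficiently small error of this size changes every $\log w(S)$ by at most $\varepsilon$. We may therefore round the input to rationals, keeping OR weights nonnegative and fugacities below $\alpha$. Rescaling $\varepsilon$ completes the reduction. ∎

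## Appendix A. Ferromagnetic distributions with arbitrary factors (Proof of Theorem 7)

**The algorithm.** We use the following consequence of [CCC+25, Theorem 1.9 and equation (7)]. For a positive distribution $\mu$, a set $S\ne V$ and distinct $i,j\notin S$, let
$$
r_i=\frac{\mu(S+i)}{\mu(S)},\qquad M_{ij}=\frac{\mu(S+i+j)\,\mu(S)}{\mu(S+i)\,\mu(S+j)}-1,\qquad M_{ii}=0.
$$
If $M\preceq I+(1-\delta)\operatorname{diag}(r)^{-1}$ for every such $S$, then the Glauber dynamics has spectral gap at least $\delta/((1+\alpha(\mu))n)$.

Write $\mu(S)\propto\alpha^{|S|}\mathrm e^{-f(S)}$. Then $f$ is monotone, submodular and of degree at most $\Delta$. Let $\partial_if(S)=f(S+i)-f(S)$. Fix $S$, and put
$$
c_i=\partial_if(S),\qquad b_{ij}=c_i-\partial_if(S+j)\in[0,\min\{c_i,c_j\}].
$$
Let $T$ contain each vertex outside $S+i$ independently with probability $p$. Then $\mathbb E\,\partial_if(S\cup T)$ is a polynomial in $p$ of degree at most $d$, with values in $[0,c_i]$ on $[0,1]$. Markov's inequality for polynomials bounds the absolute value of its derivative by $d^2c_i$. At $p=0$, this says that $\sum_jb_{ij}\le d^2c_i$.

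We have $r_j=\alpha\mathrm e^{-c_j}$ and $M_{ij}=\mathrm e^{b_{ij}}-1$. By convexity, $c_jM_{ij}\le b_{ij}(\mathrm e^{c_j}-1)$. Hence
$$
\sum_jM_{ij}r_jc_j\le\alpha d^2c_i.
$$
Rows with $c_i=0$ vanish, so Fact 11 gives $M\preceq\alpha d^2\operatorname{diag}(r)^{-1}$. For fixed $\alpha<1/d^2$, the spectral gap is thus $\Omega(1/n)$. Since $\mu(\varnothing)\ge(1+\alpha)^{-n}$, the chain mixes from $\varnothing$ in polynomial time. The self-reduction of Section 2.3 gives an FPRAS.

For ferromagnets of arity $\Delta$ one has $\sum_jb_{ij}\le dc_i$, as in Step 1 of Section 7.2. The same calculation then gives the range $\alpha<1/d$ mentioned in Section 3.

**Hardness.** Take $C_0=108\,\mathrm e^{10}$. For $\Delta\le5$ we have $\alpha_\star<C_0/d^2$, so the instances of Section 9 suffice. Otherwise let $m=\lfloor\Delta/2\rfloor\ge3$, and let $T_m$ be the Chebyshev polynomial. With $p=\sin^2\phi$ and $\phi\in[0,\pi/2]$, define
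$$
q(p)=\Big(\frac{1-T_m(1-2p)}{2m^2p}\Big)^2=\Big(\frac{\sin m\phi}{m\sin\phi}\Big)^4.
$$
This is a real-rooted polynomial of degree $2m-2$. It satisfies $0\le q\le\min\{1,(m^2p)^{-2}\}$ on $[0,1]$, so $\int_0^1q\le2/m^2$.

Consider $u(p)=p(1-p)q(p)=m^{-4}\cot^2\phi\,\sin^4m\phi$. Being real-rooted, $u$ is strictly log-concave in $p$ on its first lobe $0<\phi<\pi/m$. Since $\cot$ decreases, this lobe is strictly higher than all the others. Evaluating at $\phi=\pi/(2m)$ gives $\max u\ge1/(4m^2)$. We can thus choose a rational $A\le5m^2$, slightly above $1/\max u$, such that $\{Au\ge1\}$ is an interval $[p_1,p_2]$ inside the first lobe.

Define $G$ by $G(0)=0$ and $G'(p)=A\int_p^1q$. On $[0,1]$ it is concave and increasing, with $G'\le10$. Its degree is $2m\le\Delta$.

Apply Lemma 19 with $\Phi_0=H-G$ and $Q(p)=p$, for which $b'=(Au-1)/(p(1-p))$. Put $a=\mathrm e^{-t}$. The equation $\Phi_t'(p_-)=0$ gives
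$$
a=\frac{p_-}{1-p_-}\,\mathrm e^{G'(p_-)}\le\mathrm e^{10}\tan^2\frac\pi m\le\frac{27\,\mathrm e^{10}}{m^2}\le\frac{C_0}{d^2}<\alpha.
$$
A concave increasing function of cardinality is monotone and submodular. Hence $\log w$ in (13) is a supermodular polynomial of degree at most $\Delta$, and the maximum odds is at most $\alpha$. The polynomial $G$ is already rational, so only $J$ and the $\log a_v$ need rounding. Lemma 18 completes the proof. ∎
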